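\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\allowdisplaybreaks

\begin{document}
\title{A Short Regret Analysis of Thompson Sampling\\ for Exponential Family Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit ExpTS, the Thompson sampling algorithm of Jin, Xu, Xiao and Anandkumar for one-dimensional exponential family rewards. Their main theorem says that ExpTS is sub-UCB, minimax optimal up to a factor $\sqrt{\log K}$, and asymptotically optimal. We give a short, self-contained proof of all three statements, with explicit constants. The cost of under-estimating the optimal arm is bounded by a single series $\sum_s q_s^{s-1}$ in which $q_s$ is non-increasing. The AM--GM inequality shows that, over a horizon $T$, the $s$-th term may be capped at $(T/s)^2$, and the capped terms are integrated directly. The proof needs no confidence event, no peeling, and no separate asymptotic analysis. It also gives the minimax and asymptotic optimality of the variant ExpTS$^+$.
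\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner chooses in each round $t$ an arm $A_t\in[K]=\{1,\dots,K\}$, where $K\ge2$, and receives an independent reward with mean $\mu_{A_t}$. We take all reward distributions from a known one-dimensional exponential family. Let arm $1$ have the largest mean, let $\Delta_i=\mu_1-\mu_i$, and let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The regret is $R_\mu(T)=\sum_i\Delta_i\,\EE[T_i(T)]$.

Three benchmarks are in common use. An algorithm is \emph{asymptotically optimal} if $R_\mu(T)/\log T$ converges to the lower bound of \citet{lai}. It is \emph{minimax optimal} if its worst-case regret has the unavoidable order $\sqrt{KT}$ \citep{auer}. It is \emph{sub-UCB} if $R_\mu(T)=O(\sum_{i:\Delta_i>0}(\Delta_i+\Delta_i^{-1}\log T))$ uniformly over instances \citep{lattimore}. \citet{jin22} introduced ExpTS and proved that it meets all three, apart from a factor $\sqrt{\log K}$ in the second. Most of their proof concerns the rounds in which the optimal arm is under-estimated.

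The \textbf{contributions} of this paper are the following.
\begin{itemize}
\item We give a short proof of the full ExpTS theorem (Theorem~\ref{thm:main}). The algorithm is unchanged, the constants are explicit, and the variance needs to be bounded only between the smallest and largest arm means.
\item We obtain the ExpTS$^+$ theorem of the same paper (Theorem~\ref{thm:plus}) from the same lemmas.
\end{itemize}
Beyond elementary facts, we use only Ville's martingale inequality and, for the lower half of the asymptotic equality, the Lai--Robbins bound.

Two observations shorten the argument. First, one inequality bounds the odds of under-estimating the optimal arm after $s$ pulls, wherever its empirical mean lies, in terms of its largest downward deviation from the $s$-th pull \emph{onward}. This deviation obeys the usual Chernoff bound, and it is monotone in $s$. Second, monotonicity makes the required truncation a deterministic consequence of the AM--GM inequality. There is then no failure event whose probability must be estimated. Table~\ref{tab} lists the steps that are replaced.

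\begin{table}[t]
\centering\small
\caption{The two analyses. Appendix letters refer to the June 2022 arXiv version of \citet{jin22}.}\label{tab}
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\toprule
Step & \citet{jin22} & This paper\\
\midrule
Odds of under-estimation & A cut-off in the sample size, and three ranges of the empirical mean (A) & One bound (Lemma~\ref{lem:odds})\\
Truncation & A lower confidence bound at every sample size, justified by peeling (A, G) & AM--GM (Lemma~\ref{lem:cap})\\
Expectation & A comparison of densities, in continuous and discrete cases (G) & A tail integral (Lemma~\ref{lem:series})\\
Asymptotics & A second partition argument, with $\epsilon=1/\log\log T$ (B) & The same integral, without the cap\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notations.}
We write $\log^+x=\max\{0,\log x\}$ and $\Delta_{\max}=\max_i\Delta_i$. Each arm has an infinite i.i.d.\ sequence of rewards, drawn in advance and revealed one per pull. The average of the first $s$ rewards of arm $i$ is $\hmu_{is}$. The $\sigma$-field generated by all the reward sequences is $\cR$. The internal randomness of the algorithm is independent of $\cR$.

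\section{Related Work}

The usual frequentist analysis of Thompson sampling is due to \citet{ag13,ag17}; see also \citet[Theorem~36.2]{book}. It separates over-estimation of a sub-optimal arm from under-estimation of the optimal arm, and charges the latter to pulls of the optimal arm. We use both steps, and Lemma~\ref{lem:over} below is their standard over-estimation argument. \citet{giro} cap each term of the resulting sum at the horizon. \citet{korda} proved asymptotic optimality of Thompson sampling with the Jeffreys prior for exponential families.

The algorithms and theorems studied here belong to \citet{jin22}. So do the idea of truncating the under-estimation term at the scale $\log(T/s)$ and the comparison of divergences in the first case of Lemma~\ref{lem:odds}. That scale, and the peeling argument used to justify it, go back to MOSS \citep{moss} and kl-UCB$^{++}$ \citep{menard}. Our integration over gaps in Appendix~\ref{app:plus} is in the spirit of these last two analyses.

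The closest later work is that of \citet{qin23,qin25}, who obtain the same three guarantees for Maillard sampling. They derive them from one regret bound containing the minimum of a horizon-free term and a logarithmic term, and our bound \eqref{eq:master} has this form too. They also integrate Chernoff tails, as we do. Their analyses keep a confidence threshold for each sample size and a separate term for its failure. \citet{jin23} study posterior sampling with reduced exploration for Gaussian, Bernoulli, Poisson and Gamma rewards. \citet{baudry} give a general method, aimed at instance-dependent bounds, for minimum empirical divergence and a modified Thompson sampling. To our knowledge, the use of a monotone envelope and Lemma~\ref{lem:cap} in place of a confidence event is new.

\section{Preliminary on Exponential Families}

The reward distributions have densities $\exp(x\eta-b(\eta))$ with respect to a fixed measure, where $b''$ is continuous and positive. The mean $b'(\eta)$ ranges over the interior $I=(R_{\min},R_{\max})$ of the range of the rewards. The endpoints may be infinite. For $y\in I$, let $\eta_y$ be the parameter with mean $y$, and let $V(y)=b''(\eta_y)$ be the variance. Throughout, $V$ is any number such that
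\[
V(y)\le V\qquad\text{for all } y\in J:=[\mu_1-\Delta_{\max},\,\mu_1].
\]
A bound on all of $I$, as assumed by \citet{jin22}, is a special case.

The Kullback--Leibler divergence between the distributions with means $x,y\in I$ is
\begin{equation}\label{eq:kl}
\kl(x,y)=b(\eta_y)-b(\eta_x)-x(\eta_y-\eta_x)=\int_x^y\frac{u-x}{V(u)}\,\dd u .
\end{equation}
The integral form \citep{harremoes} follows by differentiating in $y$, since $\dd\eta_y/\dd y=1/V(y)$. It also defines $\kl(x,y)$, as a monotone limit, when $x$ is a finite endpoint of $I$. Thus $\kl(x,y)$ is continuous in $x$, increases as $x$ moves away from $y$, and satisfies
\begin{equation}\label{eq:pinsker}
\kl(x,y)\ge\frac{(x-y)^2}{2V}\qquad\text{for }x,y\in J.
\end{equation}

\section{Thompson Sampling for Exponential Family Rewards}

\subsection{The Algorithm and Its Sampling Distribution}

ExpTS first pulls every arm once. In each round $t>K$ it draws, independently for each arm $i$, a sample $\theta_i(t)\sim\cP(\hmu_{is},s)$ with $s=T_i(t-1)$. It then pulls an arm with the largest sample, breaking ties arbitrarily. A sample $\theta\sim\cP(x,s)$ satisfies, for $z\in I$,
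\begin{equation}\label{eq:tails}
\PP(\theta>z)=\tfrac12e^{-(s-1)\kl(x,z)}\quad\text{if }x\le z,
\qquad
\PP(\theta\le z)=\tfrac12e^{-(s-1)\kl(x,z)}\quad\text{if }x>z.
\end{equation}
This is the distribution function of \citet{jin22} with their choice $b_s=(s-1)/s$. When $s=1$, or when $x$ is an endpoint of $I$, it places mass on the endpoints of $I$. This causes no difficulty, because we use only \eqref{eq:tails}.

\subsection{The Challenge in the Regret Analysis}

\textbf{Under-Estimation of the Optimal Arm.}
Fix a margin $\epsilon$ and put $\delta=\epsilon^2/(4V)$. We will bound the number of rounds in which all samples are at most $\mu_1-\epsilon$ by means of the series
\begin{equation}\label{eq:S}
S=\sum_{s\ge1}q_s^{\,s-1},\qquad\text{where}\quad q_s=e^{D_s-\delta},\quad
D_s=\sup_{r\ge s}\kl\big(\min\{\hmu_{1r},\mu_1\},\mu_1\big).
\end{equation}
For small $\delta$, the Chernoff bound gives $\EE[S]=O(\delta^{-2})$. This is enough for the asymptotic result, but not for the finite-time ones. Capping every term at $T$ gives $O(\delta^{-1}\log T)$, which leaves a factor $\sqrt{\log T}$ in the worst-case regret. The theorem requires $\log(T\delta)$ in place of $\log T$. The following lemma supplies this, because the supremum in \eqref{eq:S} makes $q_s$ non-increasing.

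\begin{lemma}[Capping]\label{lem:cap}
If $q_1\ge q_2\ge\dots>0$ and $H\ge1$, then
\[
\min\Big\{H,\ \sum_{s\ge1}q_s^{\,s-1}\Big\}\le\sum_{s\ge1}\min\big\{q_s^{\,s-1},\,(H/s)^2\big\}.
\]
\end{lemma}
\begin{proof}
If no term exceeds its cap, there is nothing to prove. Otherwise let $n$ be the first index with $q_n^{\,n-1}>(H/n)^2$. Then $n\ge2$, so there is $q\in(0,q_n)$ with $q^{n-1}=(H/n)^2$. The first $n$ terms on the right are at least $1,q,\dots,q^{n-1}$. By the AM--GM inequality, their sum is at least $nq^{(n-1)/2}=H$.
\end{proof}

\subsection{Regret Bounds for ExpTS}

\begin{theorem}[\citealp{jin22}, with explicit constants]\label{thm:main}
For every $T\ge1$ and $\lambda\ge6\sqrt{V/T}$, ExpTS satisfies
\begin{align}
R_\mu(T)&\le\sum_{i:\Delta_i>\lambda}\bigg(4\Delta_i+\frac{162\,V\log(T\Delta_i^2/V)}{\Delta_i}\bigg)+T\max_{i:\Delta_i\le\lambda}\Delta_i,\label{eq:gap}\\
R_\mu(T)&\le4\sum_{i=2}^K\Delta_i+168\sqrt{VKT\log K}.\label{eq:worst}
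\end{align}
Moreover,
\begin{equation}\label{eq:asym}
\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu_1)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The original statement has $\lambda\ge16\sqrt{V/T}$ and unspecified constants. For the sub-UCB property, take $\lambda=6\sqrt{V/T}$ in \eqref{eq:gap}. Then $T\Delta_i\le36V/\Delta_i$ whenever $0<\Delta_i\le\lambda$, and the other arms are handled by $\log(T\Delta_i^2/V)\le\log T+\Delta_i^2/V$.
\end{remark}

\begin{remark}
The algorithm does not use $V$, and every instance has a finite $V$ because $J$ is compact. The theorem therefore covers the Poisson and fixed-shape Gamma families, whose variances are unbounded on $I$.
\end{remark}

\section{The Minimax Optimal Variant ExpTS$^+$}

ExpTS$^+$ changes only the sampling step. Independently for each arm and round, its sample is drawn from $\cP(\hmu_{is},s)$ with probability $1/K$ and equals $\hmu_{is}$ otherwise. The effect is to divide both probabilities in \eqref{eq:tails} by $K$.

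\begin{theorem}[\citealp{jin22}, with explicit constants]\label{thm:plus}
ExpTS$^+$ satisfies \eqref{eq:asym} and, for every $T\ge1$,
\[
R_\mu(T)\le3\sum_{i=2}^K\Delta_i+132\sqrt{VKT}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:plus}.

\section{Conclusions}

The cost of under-estimation in ExpTS and ExpTS$^+$ is controlled by one random series. Its mean gives asymptotic optimality, and its capped mean gives the finite-time bounds. The rewards enter only through the maximal Chernoff inequality. \citet{jin22} also prove analogous results for Gaussian and Beta posteriors. Those are different algorithms, whose tails do not have the form \eqref{eq:tails}, and we have not treated them.

\appendix

\section{Proof of the Regret Bounds of ExpTS}\label{app:main}

\subsection{Proof of the Main Result}

For $0<\epsilon\le\Delta_{\max}$, put $z=\mu_1-\epsilon\in J$ and $\delta=\epsilon^2/(4V)$, and define
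\[
N(\epsilon)=\sum_{t=K+1}^T\ind\Big\{\max_j\theta_j(t)\le z\Big\},\qquad
M_i(\epsilon)=\sum_{t=K+1}^T\ind\{A_t=i,\ \theta_i(t)>z\}.
\]
The pulled arm has the largest sample, so
\begin{equation}\label{eq:decomp}
T_i(T)\le1+N(\epsilon)+M_i(\epsilon).
\end{equation}

\paragraph{Bounding Term $N$:}
Let $G_s$ be the probability that $\cP(\hmu_{1s},s)$ assigns to values above $z$. Let $W_s=(1-G_s)/G_s$ be the odds of under-estimation. Both are $\cR$-measurable. Recall $D_s$, $q_s$ and $S$ from \eqref{eq:S}.

\begin{lemma}\label{lem:series}
Every $D_s$ is almost surely finite, and for every $H\ge1$,
\[
\EE[S]\le\Big(1+\frac1\delta\Big)^2,\qquad
\EE[\min\{H,S\}]\le1+\frac{4+2\log^+(H\delta)}{\delta}.
\]
\end{lemma}

\begin{lemma}\label{lem:odds}
Almost surely, $W_s\le2q_s^{\,s-1}$ for all $s$, and $\EE[N(\epsilon)\mid\cR]\le\sum_{s\ge1}W_s$.
\end{lemma}

Since also $N(\epsilon)\le T$, Lemma~\ref{lem:odds} gives $\EE[N(\epsilon)\mid\cR]\le2\min\{T,S\}$. Both bounds of Lemma~\ref{lem:series} apply to the expectation of the right-hand side.

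\paragraph{Bounding Term $M_i$:}
This term needs only concentration.

\begin{lemma}\label{lem:over}
Let $0<\epsilon<\Delta_i/2$ and $\kappa=\kl(\mu_i+\epsilon,\mu_1-\epsilon)$. Then
\[
\EE[M_i(\epsilon)]\le1+\frac1\delta+\frac{\log^+(T\delta)}{\kappa}.
\]
\end{lemma}

\paragraph{Putting It Together:}
Substituting in \eqref{eq:decomp}, we get for all $0<\epsilon<\Delta_i/2$
\begin{equation}\label{eq:master}
\EE[T_i(T)]\le2+\frac1\delta+\frac{\log^+(T\delta)}{\kappa}
+2\min\bigg\{\Big(1+\frac1\delta\Big)^2,\ 1+\frac{4+2\log^+(T\delta)}{\delta}\bigg\}.
\end{equation}

\emph{Proof of \eqref{eq:gap}.}
For $\Delta_i>\lambda$, take $\epsilon=\Delta_i/3$. Then $\delta=\Delta_i^2/(36V)\ge1/T$, and $\kappa\ge2\delta$ by \eqref{eq:pinsker}. The second entry of the minimum, together with $2<\log36$, gives
\[
\EE[T_i(T)]\le4+\frac{9\,(2+\log(T\delta))}{2\delta}\le4+\frac{162\,V\log(T\Delta_i^2/V)}{\Delta_i^2}.
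\]
The remaining arms are pulled at most $T$ times in total.

\emph{Proof of \eqref{eq:worst}.}
Take $\lambda=6\sqrt{VK\log K/T}$ in \eqref{eq:gap}. The function $u\mapsto\log(Tu^2/V)/u$ decreases for $u\ge\lambda$, and $T\lambda^2/V=36K\log K\le K^6$ for $K\ge2$. Hence
\[
R_\mu(T)-4\sum_i\Delta_i\le\frac{162\,KV\cdot6\log K}{\lambda}+\lambda T=168\sqrt{VKT\log K}.
\]

\emph{Proof of \eqref{eq:asym}.}
For fixed $\epsilon$, the first entry of the minimum in \eqref{eq:master} does not depend on $T$. Thus $\limsup_T\EE[T_i(T)]/\log T\le1/\kappa$, and $\kappa\to\kl(\mu_i,\mu_1)$ as $\epsilon\to0$. In particular, the regret is $O(\log T)$ on every instance, so Lemma~\ref{lem:lr} gives the matching lower bound. \qed

\subsection{Proof of Supporting Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:series}}

We first show that $\PP(D_s>y)\le e^{-sy}$ for $y\ge0$. If the event is non-empty, continuity gives a point $x\in I$ with $x\le\mu_1$ and $\kl(x,\mu_1)=y$. The event then forces $\hmu_{1r}\le x$ for some $r\ge s$, and Lemma~\ref{lem:max} gives the claim. In particular, $D_s<\infty$ almost surely.

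Write $q_s^{\,s-1}=e^{-(s-1)\delta}Z_s$ with $Z_s=e^{(s-1)D_s}$. Then $Z_1=1$, and for $s\ge2$ and $u\ge1$ we have $\PP(Z_s>u)\le u^{-s/(s-1)}\le1/u$. Integrating this tail gives
\[
\EE[Z_s]\le s,\qquad\EE[\min\{Z_s,B\}]\le1+\log^+B\quad\text{for all }B>0.
\]
The first bound yields $\EE[S]\le\sum_{s\ge1}se^{-(s-1)\delta}=(1-e^{-\delta})^{-2}\le(1+1/\delta)^2$. The second, with $B=e^{(s-1)\delta}(H\delta)^2/(s\delta)^2$, yields
\[
\EE\big[\min\{q_s^{\,s-1},(H/s)^2\}\big]\le e^{-(s-1)\delta}\big(1+(s-1)\delta+2\log^+(H\delta)\big)+2\log^+\frac1{s\delta}.
\]
Now apply Lemma~\ref{lem:cap}. The term $s=1$ equals $1$. The functions $(1+v)e^{-v}$, $e^{-v}$ and $\log^+(1/v)$ are non-increasing on $(0,\infty)$, so the terms $s\ge2$ contribute at most
\[
\frac1\delta\int_0^\infty\Big(e^{-v}\big(1+v+2\log^+(H\delta)\big)+2\log^+\frac1v\Big)\dd v=\frac{4+2\log^+(H\delta)}{\delta}.
\]
This proves the lemma. \qed

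\subsubsection{Proof of Lemma~\ref{lem:odds}}

Let $x=\hmu_{1s}$. If $x\le z$, then \eqref{eq:kl} gives
\[
D_s-\kl(x,z)\ge\kl(x,\mu_1)-\kl(x,z)=\int_z^{\mu_1}\frac{u-x}{V(u)}\,\dd u\ge\frac{\epsilon^2}{2V}\ge\delta.
\]
Hence $W_s\le1/G_s=2e^{(s-1)\kl(x,z)}\le2q_s^{\,s-1}$. If $x>z$, put $w=\min\{x,\mu_1\}$. Then \eqref{eq:pinsker} gives
\[
D_s+\kl(x,z)\ge\kl(w,\mu_1)+\kl(w,z)\ge\frac{(\mu_1-w)^2+(w-z)^2}{2V}\ge\delta.
\]
Here $G_s\ge1/2$, so $W_s\le2(1-G_s)=e^{-(s-1)\kl(x,z)}\le q_s^{\,s-1}$. This proves the first claim, and shows that $G_s>0$ almost surely.

The second claim is the argument of \citet{ag13}, conditioned on the rewards. Let $\cF_t$ be generated by $\cR$ and by the samples and actions of the first $t$ rounds. Given $\cF_{t-1}$, the samples of round $t$ are still independent with their prescribed laws. Put $s=T_1(t-1)$ and $E_t=\{\max_{j\ne1}\theta_j(t)\le z\}$. Then
\begin{align*}
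\PP\Big(\max_j\theta_j(t)\le z\Bigm|\cF_{t-1}\Big)&=(1-G_s)\,\PP(E_t\mid\cF_{t-1})\\
&=W_s\,\PP(\theta_1(t)>z,\ E_t\mid\cF_{t-1})\le W_s\,\PP(A_t=1\mid\cF_{t-1}).
\end{align*}
Sum over $t$ and condition on $\cR$. Each value of $T_1(t-1)$ occurs in at most one round with $A_t=1$, so
\[
\EE[N(\epsilon)\mid\cR]\le\EE\bigg[\sum_{t=K+1}^TW_{T_1(t-1)}\ind\{A_t=1\}\biggm|\cR\bigg]\le\sum_{s\ge1}W_s,
\]
as claimed. \qed

\subsubsection{Proof of Lemma~\ref{lem:over}}

Let $m=\lceil\log^+(T\delta)/\kappa\rceil$, and write $s=T_i(t-1)$. At most $m$ rounds $t>K$ have $A_t=i$ and $s\le m$. By Lemma~\ref{lem:max} and \eqref{eq:pinsker}, the expected number of rounds with $A_t=i$ and $\hmu_{is}>\mu_i+\epsilon$ is at most $\sum_{r\ge1}e^{-2r\delta}\le1/(2\delta)$. In any round with $s>m$ and $\hmu_{is}\le\mu_i+\epsilon$, \eqref{eq:tails} gives
\[
\PP(\theta_i(t)>z\mid\cF_{t-1})\le\tfrac12e^{-m\kappa}\le\frac1{2T\delta}.
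\]
These rounds contribute at most another $1/(2\delta)$, so $\EE[M_i(\epsilon)]\le m+1/\delta$. \qed

\section{Proof of the Regret Bounds of ExpTS$^+$}\label{app:plus}

We may assume $T\ge K$, since otherwise $R_\mu(T)\le\sum_i\Delta_i$. We keep the notation of Appendix~\ref{app:main}, with both probabilities in \eqref{eq:tails} divided by $K$.

\paragraph{Bounding Term $N$:}
The proof of Lemma~\ref{lem:odds} now gives $W_s\le2Kq_s^{\,s-1}$, and its second claim is unchanged. Hence $\EE[N(\epsilon)]\le2K(1+1/\delta)^2$.

For the finite-time bound we treat $s=1$ separately. We have $W_1\le1+2K\ind\{\hmu_{11}\le z\}$, so $\EE[W_1]\le1+2Ke^{-2\delta}\le1+K/\delta$. With $H=2T/K$ we have $T\le2K(H-1)$, and therefore
\[
\EE[N(\epsilon)\mid\cR]\le\min\{T,\ W_1+2K(S-1)\}\le W_1+2K\big(\min\{H,S\}-1\big).
\]
Lemma~\ref{lem:series} gives
\begin{equation}\label{eq:Nplus}
\EE[N(\epsilon)]\le1+\frac K\delta\Big(9+4\log^+\frac{2T\delta}K\Big).
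\end{equation}

\paragraph{Bounding Term $M_i$:}
In the proof of Lemma~\ref{lem:over}, the extra factor $1/K$ allows $m=\lceil\log^+(T\delta/K)/\kappa\rceil$. Thus
\begin{equation}\label{eq:Mplus}
\EE[M_i(\epsilon)]\le1+\frac1\delta+\frac{\log^+(T\delta/K)}{\kappa}.
\end{equation}

\paragraph{Putting It Together:}
The horizon-free bound on $\EE[N(\epsilon)]$ and \eqref{eq:Mplus} give \eqref{eq:asym} exactly as before.

For the worst case, let $\lambda=6\sqrt{VK/T}$. Consider a round $t>K$ in which an arm $i$ with $\Delta_i>\lambda$ is pulled. Either $M_i(\Delta_i/3)$ counts this round, or $N(u/3)$ counts it for every $u\in(\lambda,\Delta_i]$. Consequently,
\[
R_\mu(T)\le\sum_i\Delta_i+\lambda T+\sum_{i:\Delta_i>\lambda}\Delta_i\,\EE[M_i(\Delta_i/3)]+\int_{\lambda<u\le\Delta_{\max}}\EE[N(u/3)]\,\dd u.
\]
If $\epsilon=\lambda v/3$ with $v\ge1$, then $\delta=Kv^2/T$. For $\Delta_i=\lambda v$, \eqref{eq:Mplus} and $\kappa\ge2\delta$ therefore give
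\[
\Delta_i\,\EE[M_i(\Delta_i/3)]\le\Delta_i+\frac{\lambda T}K\cdot\frac{1+\log v}v\le\Delta_i+\frac{\lambda T}K.
\]
By \eqref{eq:Nplus} and the substitution $u=\lambda v$, the integral is at most
\[
\Delta_{\max}+\lambda T\int_1^\infty\frac{9+4\log(2v^2)}{v^2}\,\dd v=\Delta_{\max}+(17+4\log2)\lambda T\le\Delta_{\max}+20\lambda T.
\]
Altogether, $R_\mu(T)\le3\sum_i\Delta_i+22\lambda T=3\sum_i\Delta_i+132\sqrt{VKT}$. \qed

\section{Useful Inequalities}

\begin{lemma}[Maximal Chernoff inequality; see \citealp{menard}]\label{lem:max}
Let $x\in I$ and $s\ge1$. If $x\le\mu_i$, then $\PP(\exists r\ge s:\hmu_{ir}\le x)\le e^{-s\,\kl(x,\mu_i)}$. If $x\ge\mu_i$, the same bound holds for $\PP(\exists r\ge s:\hmu_{ir}\ge x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kl}, the likelihood ratio of mean $x$ against mean $\mu_i$ after $r$ rewards is
\[
\Lambda_r=\exp\big(r\,\kl(x,\mu_i)+r(\eta_x-\eta_{\mu_i})(\hmu_{ir}-x)\big).
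\]
This is a non-negative martingale with mean one, so Ville's inequality gives $\PP(\sup_r\Lambda_r\ge a)\le1/a$ for $a>0$. Either event in the statement implies $\sup_r\Lambda_r\ge e^{s\,\kl(x,\mu_i)}$.
\end{proof}

\begin{lemma}[\citealp{lai}; see also \citealp{book}, Theorem~16.2]\label{lem:lr}
Suppose that an algorithm has regret $o(T^a)$ for every $a>0$ on every instance from the exponential family. Then on every such instance, each arm with $\Delta_i>0$ satisfies
\[
\liminf_{T\to\infty}\frac{\EE[T_i(T)]}{\log T}\ge\frac1{\kl(\mu_i,\mu_1)}.
\]
\end{lemma}

\end{document}
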